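# Multilevel continuation for three-dimensional total variation: high precision in $\tilde O(P^{1.61})$ exact real operations

Claude

*Autonomous unpublished manuscript*

This paper gives a randomized algorithm for the proximal operator of isotropic total variation (TV) plus an $\ell_1$ penalty, on any mask inside a cube of $P$ voxels. It uses $\tilde O(P^{1.61})$ operations, with polylogarithmic dependence on the precision and on the magnitude of the data. The same bound holds for bounded linear programs with local constraints on a three-dimensional grid, for which the best published exponent we know is $11/6$. The bounds count exact operations on real numbers. We make no claim about bit complexity or practical speed.

Section 1 states the results. Section 2 gives the definitions and reviews existing solvers. Section 3 constructs the continuation scheme and proves its convergence. Section 4 supplies the linear algebra, and Section 5 applies the result to TV regression.

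**Contents**

1. Introduction
2. Background
3. Proofs of convergence
4. Technical details of the linear solvers
5. Application to total variation

## 1. Introduction

Hadj-Selem et al. [10] designed the solver CONESTA to minimize

$$
f(\beta)=\tfrac12\|X\beta-y\|_2^2+\tfrac\lambda2\|\beta\|_2^2+\underbrace{\kappa\|\beta\|_1+\gamma\sum_i\|\nabla_i\beta\|_2}_{\Omega(\beta)} .
\tag{1.1}
$$

Here $X$ has $N$ rows, $\beta$ is an image on a mask contained in a cube of $P$ voxels, and $\nabla_i\beta$ collects the forward differences at voxel $i$ that stay in the mask. They smooth the TV term because its proximal operator is expensive, and obtain a bound of order $1/\varepsilon$ for precision $\varepsilon$.

We ask how expensive that operator is when only polylogarithmic dependence on $1/\varepsilon$ is allowed. Let $\omega\in[9/4,5/2]$ be any number such that $n\times n$ matrices can be multiplied in $n^{\omega+o(1)}$ operations, and put

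$$
E=\max\Big\{\frac{5+4\omega}{9},\ \frac{33+2\omega}{24}\Big\}.
\tag{1.2}
$$

The published bound $\omega=2.372$ [21] gives $E<1.61$. The value $\omega=9/4$, used in the recent preprint [23], gives $E=25/16$. Both theorems use the real-arithmetic model of Section 2.1.2.

**Theorem 1 (Local linear programs).** *Fix $\delta>0$. For a $d$-local program on a cube of $P$ cells (Definition 1) and $0<\varepsilon<1/2$, a randomized algorithm finds a point whose value is within $\varepsilon$ of the optimum. It succeeds with high probability and uses*

$$P^{E+\delta}\,\big(d\log(P/\varepsilon)\big)^{O_\delta(1)}$$

*operations.*

**Theorem 2 (Total variation).** *Fix $\delta>0$. Suppose that all data entries and the nonnegative parameters $\kappa,\gamma,\lambda$ are at most $U\ge2$ in absolute value. With high probability, and up to factors $\log^{O_\delta(1)}(PU/\varepsilon)$:*

*(i) the proximal objective $\frac12\|\beta-\beta^0\|_2^2+\Omega(\beta)$ can be minimized to precision $\varepsilon$ in $P^{E+\delta}$ operations;*

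*(ii) if $\lambda\ge 1/U$ and $N\le\sqrt P$, the function (1.1) can be minimized to precision $\varepsilon$ in $NP^{E+\delta}$ operations.*

For comparison, one linear solve on the grid by nested dissection costs $P^{2\omega/3+o(1)}$ operations. We do not reach that exponent. For the two values of $\omega$ above, we exceed it by less than $0.03$ and by $1/16$, respectively.

The proof has two parts. First, we give each constraint its own smoothing scale, and determine all the scales through one jointly convex function. The variables on the largest separators then need only about $P^{1/3}$ updates instead of $P^{1/2}$. Second, we perform each update in fewer than $P^{4/3}$ operations, which is the size of the usual nested dissection factor.

## 2. Background

### 2.1. Definitions

#### 2.1.1. Local programs

**Definition 1.** *A $d$-local program is a problem*

$$
\mathrm{opt}=\min_{\|x\|_\infty\le1}\ \max_{i\le m}\ (\hat a_i^\top x-\hat b_i)
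\tag{2.1}
$$

*with coefficients in $[-1,1]$, whose variables and rows are attached to the cells of a three-dimensional cube. Each cell carries at most $d$ variables and $d$ rows. A row involves only variables of its own cell and of the at most 26 adjacent cells.*

A bounded linear program with local constraints and a general linear objective reduces to (2.1), up to an additive constraint violation. One accumulates the objective along a path through all the cells and bisects on its value.

#### 2.1.2. Cost model

Arithmetic, comparisons, square roots, exponentials, logarithms and Gaussian samples have unit cost and are exact. "With high probability" means failure probability at most $P^{-C}$ for any prescribed constant $C$.

Let $\omega(a)$ be the exponent for multiplying an $n\times n$ matrix by an $n\times n^a$ matrix. We use two known facts: $\omega(a)=2$ for $a\le0.3$ [14], and $\omega(a)$ is convex [19]. Inversion and orthonormalization reduce to matrix multiplication in the standard way.

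### 2.2. State-of-the-art solvers

#### 2.2.1. First-order methods

Smoothing with continuation [10] and primal-dual splitting [3] have cheap iterations, but their general guarantees are polynomial in $1/\varepsilon$. The same holds for the $\tilde O(P^{4/3}\varepsilon^{-8/3})$ algorithm of Chin, Mądry, Miller and Peng [4], where $\varepsilon$ is a relative error.

#### 2.2.2. Interior point methods with nested dissection

Short-step path following with nested dissection [18] costs about $P^{1/2+2\omega/3}$ operations. Building on solvers for small treewidth [7, 9], Dong, Goranci, Li, Sachdeva and Ye [6] obtained $\tilde O(m+m^{1/2+2\alpha})$ for programs with separators of size $m^\alpha$. On a three-dimensional grid this is $P^{11/6}$. They describe their bound as a natural barrier for robust interior point methods, because each of the $\sqrt m$ iterations applies a dense separator matrix. The recent dense solver [24] would cost about $P^\omega$ here.

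#### 2.2.3. Weighted central paths

Lee and Sidford [16] use Lewis weights to solve linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations. On a grid the rank is of order $P$, so this gives no direct gain. Our barrier is a multilevel relative of theirs. It uses ellipsoids lifted by linear maps, a device also found in [22].

We borrow several other ideas. Our control of drifting weights is a simple form of the chasing game in [16]. Estimating changes of leverage scores comes from [17]. Scheduled low-rank maintenance comes from [5, 15].

#### 2.2.4. Marching and block Krylov methods

Marching [1] reduces a grid system to a system on a few layers. Block Krylov spaces give compact representations of inverses [8], through displacement structure [13]. Lemma 7 combines these techniques. It relies on exact arithmetic, since marching can produce exponentially large numbers.

## 3. Proofs of convergence

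### 3.1. The multilevel barrier

#### 3.1.1. Levels and notation

Fix an integer $L$, to be chosen in terms of $\delta$. Enlarge the cube so that its side is $\ell^L$ for an integer $\ell\ge2$. This multiplies $P$ by at most $8^L$. Partition the cube into *boxes of level $j$*, of side $\ell^{L-j}$, for $0\le j\le L$.

A variable is *owned* by the smallest box containing its cell and all adjacent cells. Let $I_j$ be the set of variables owned at level $j<L$. Add a variable $x_0$ to $I_0$, and minimize $x_0$ subject to

$$x_0-\hat a_i^\top x+\hat b_i>0,\qquad 1\pm x_k>0\quad(k\neq0).$$

After a row scaling specified in Section 3.5, write these constraints as $s=Ax-b>0$, with rows $a_i^\top$.

The word "poly" denotes a quantity at most $(dP/\varepsilon)^{O(1)}$. Put $q=C_0\log(dP/\varepsilon)$ with $C_0$ large. By decreasing $\varepsilon$, we may assume that $q$ is large in terms of $L$. We write $a\lesssim b$ for $a\le q^{O(1)}b$ with an absolute exponent. The number $\Lambda$ is a power of $q$ chosen after all those exponents, and much larger than the factors they produce. The notation $\tilde O$ hides $(dq)^{O_L(1)}$. Matrix norms in Section 3 are Frobenius norms unless marked otherwise.

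Give level $j$ the weight $r_j=\ell^{-j}$. Since $|I_j|=\tilde O(\ell^{j+1}P^{2/3})$,

$$
\nu:=\sum_j r_j|I_j|=\tilde O(\ell P^{2/3}).
\tag{3.1}
$$

#### 3.1.2. The potential

Along with $x$, we optimize over a square matrix $Z$. It is block lower triangular with respect to $I_0,I_1,\dots$, and its diagonal blocks are symmetric positive definite. Write $Y=[x,Z]$. For a sufficiently small $\rho=1/\mathrm{poly}$, set

$$
z_i=(\rho,Z^\top a_i),\quad v_i=(s_i,z_i),\quad \zeta_i=z_i/s_i,\quad u_i=\|\zeta_i\|^2,\quad w_i=s_i^2e^{u_i}.
$$

The length $\|z_i\|$ is the smoothing scale of constraint $i$. For a small *calibration* $\theta=(\theta',\theta'')\in\mathbb R^2$, define

$$
\phi_\theta(s,z)=(1+\theta')\,s^2\exp\frac{u+\theta''}{1+\theta'},\qquad u=\frac{\|z\|^2}{s^2}.
$$

With one calibration per row and a continuation parameter $0<t\le\mathrm{poly}$, the potential is

$$
\Phi_\theta(Y)=t\,x_0+\sum_i\phi_{\theta_i}(v_i)-2\sum_jr_j\log\det Z_{jj}.
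\tag{3.2}
$$

Let $G_j(Y,\theta)$ be $\Phi_\theta(Y)$ minus its minimum over the points that agree with $Y$ in the rows of levels below $j$.

Put $\psi(v)=e^{u/2}v=\sqrt w\,(1,\zeta)$. We measure changes of $Y$ and changes $e$ of the calibration by

$$
\operatorname{dist}(Y,Y')^2=\sum_i\|\psi(v_i)-\psi(v_i')\|^2,\qquad \|e\|_Y^2=\sum_iw_i|e_i|^2,
$$

where $|\cdot|$ is the maximum norm on $\mathbb R^2$. Since $\sqrt w$ is a coordinate of $\psi$,

$$
\|e\|_{Y'}\le\|e\|_Y+\|e\|_\infty\operatorname{dist}(Y,Y').
\tag{3.3}
$$

#### 3.1.3. States

The algorithm stores $x$ and two numbers $c_i>0$, $g_i$ per row. It represents $Z$ implicitly by matrices $K_j\succ0$ and $K_j'$, through

$$
Z_{jj}=K_j^{-1/2},\qquad Z_{j,<j}=M_jZ_{<j,<j},\qquad M_j=-K_j^{-1}K_j'.
\tag{3.4}
$$

The *calibration of the state* is defined row by row as

$$
\theta'=u-1-\frac{g}{2sc},\qquad \theta''=(1+\theta')\log c-u .
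\tag{3.5}
$$

This is the choice for which $\partial_s\phi_\theta=-g$ and $\nabla_z\phi_\theta=2cz$. Thus the stored numbers always describe the exact gradient of a nearby convex potential. With $H=A^\top\operatorname{diag}(c)A$, and $\mathbf e_0$ the unit vector of $x_0$,

$$
\nabla_x\Phi_\theta=t\mathbf e_0-A^\top g,\qquad \nabla_Z\Phi_\theta=2HZ-2\operatorname{diag}(r_jZ_{jj}^{-1}),
\tag{3.6}
$$

where the second formula is restricted to the lower triangular blocks.

Eliminate the levels greater than $j$ from $H$. Let $S_j$ and $S_j'$ be the $(I_j,I_j)$ and $(I_j,I_{<j})$ blocks of the Schur complement. A state is *$j$-settled* if, for every $i\ge j$,

$$(K_i,K_i')=(S_i,S_i')/r_i\qquad\text{and}\qquad (t\mathbf e_0-A^\top g)_{I_i}=0 .$$

Every state is $L$-settled.

We will prove that throughout the run

$$
\|\theta\|_\infty\le1/q,\qquad \sum_iw_i\le e^{q/8}.
\tag{3.7}
$$

Lemmas 2 to 5 assume (3.7) for the states reached so far and for the calibrations considered. Since $w_i\ge\rho^2e^{u_i}/u_i$, it implies $u_i\le q$ and $c_i=\Theta(e^{u_i})$. Each $K_j$ will be an average of earlier matrices $S_j/r_j$. Hence $H$, $K_j$ and their inverses have norm $e^{O(q)}$.

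#### 3.1.4. Two preliminary lemmas

**Lemma 1.** *Let $|\theta|\le1/q$, and let $v=(s,z)$ have $u\le q$. Let $v'$ have $s'>0$. Put $\Delta=v'-v$, $\Delta\psi=\psi(v')-\psi(v)$ and $\mathrm{Br}=\phi_\theta(v')-\phi_\theta(v)-\langle\nabla\phi_\theta(v),\Delta\rangle$.*

*(a) The function $\phi_\theta$ is convex on $s>0$, and $\mathrm{Br}\gtrsim e^u\|\Delta\|\min(\|\Delta\|,s)$. If $\|\Delta\|\le s/(10q)$, then $\mathrm{Br}$ and $\|\Delta\psi\|^2$ are both $\lesssim e^u\|\Delta\|^2$.*

*(b) If $u'\le q$, then $\|\Delta\psi\|^2\lesssim\mathrm{Br}$ and $\sqrt w\,\|\zeta'-\zeta\|\lesssim\|\Delta\psi\|$.*

*(c) If also $|\theta+e|\le1/q$, then the values of $\phi_{\theta+e}-\phi_\theta$ at $v$ and $v'$ differ by $\lesssim|e|\,\|\Delta\psi\|(\sqrt w+\|\Delta\psi\|)$.*

*Proof.* (a) Up to bounded rescalings of $z$ and of the value, $\phi_\theta$ is $s^2e^u$. Its second derivative in a direction $(\sigma,\sigma\zeta+p)$ is

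$$2e^u\big[(\sigma+\zeta^\top p)^2+(\zeta^\top p)^2+\|p\|^2\big].$$

So the Hessian is positive definite and lies within factors $O((1+u)^2)$ of $e^uI$. On the ball of radius $s/(10q)$ about $v$, the number $u$ changes by $O(1)$ and $\psi$ has Lipschitz constant $\lesssim e^{u/2}$. This gives the claims inside the ball. Outside it, convexity makes $\mathrm{Br}$ grow at least linearly along rays.

(b) If $\|\Delta\|\le\max(s,s')/(10q)$, apply the local estimates at the corresponding endpoint. Otherwise write

$$\mathrm{Br}=\int_0^1(1-a)\,\nabla^2\phi_\theta(v+a\Delta)[\Delta,\Delta]\,da .$$

The part of the segment in the ball about $v$ contributes $\gtrsim w$. The part in the ball about $v'$ contributes $\gtrsim w'$. Since $\|\Delta\psi\|^2\lesssim w+w'$, the first claim follows. The second follows from

$$\sqrt w(\zeta-\zeta')=(\sqrt w\zeta-\sqrt{w'}\zeta')+(\sqrt{w'}-\sqrt w)\zeta'.$$

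(c) We have $\phi_\theta=w\,h(u,\theta)$, where $h$ and its first two derivatives are $\lesssim1$ for $u\le q$ and $|\theta|\le1/q$. In the coordinates $\psi$, the region $u\le q$ is a convex cone. On this cone, $\phi_{\theta+e}-\phi_\theta$ has gradient $\lesssim|e|\sqrt w$. Integrate along the segment from $\psi(v)$ to $\psi(v')$. □

**Lemma 2.** *(a) The minimum defining $G_j(Y,\theta)$ is attained at a unique point $Y^*$, and $\operatorname{dist}(Y,Y^*)^2\lesssim G_j(Y,\theta)$.*

*(b) If $\|e\|_\infty\le3/\Lambda$, then*

$$\sqrt{G_j(Y,\theta+e)}\le\big(1+q^{O(1)}\|e\|_\infty\big)\sqrt{G_j(Y,\theta)}+q^{O(1)}\|e\|_Y .$$

*(c) A $j$-settled state has $G_j=0$ for its own calibration.*

*Proof.* (a) We have $\|Y\|^2\le\mathrm{poly}\cdot(1+\sum w_i)$, and $x_0\ge\mathrm{opt}$ on the domain. So $\Phi_\theta$ is coercive. It is strictly convex and tends to infinity at the boundary, which gives $Y^*$.

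The inequality $\Phi_\theta(Y^*)\le\Phi_\theta(Y)$ yields $\sum w_i^*\le\mathrm{poly}\cdot(1+\sum w_i)\le e^{q/4}$. Hence $u_i^*\le q$. Expand $\Phi_\theta$ at $Y^*$, use the convexity of $-\log\det$, and apply Lemma 1(b).

(b) Write $G'$ and $G$ for the gaps under $\theta+e$ and $\theta$. Let $D\lesssim\sqrt{G'}$ be the distance from $Y$ to the minimizer for $\theta+e$. Lemma 1(c) and the Cauchy–Schwarz inequality give

$$G'\le G+q^{O(1)}\big(D\|e\|_Y+D^2\|e\|_\infty\big).$$

Solve this inequality for $\sqrt{G'}$.

(c) The matrices $M_i=-S_i^{-1}S_i'$, for $i\ge j$, perform back substitution for $H$. Thus $(HZ)_{i,<i}=0$ and $(HZ)_{ii}=S_iK_i^{-1/2}=r_iZ_{ii}^{-1}$. By (3.6), the gradient vanishes in all the free rows. □

### 3.2. Proof of progress at one level

Consider a $(j+1)$-settled state, and drop the index $j$ from $r,K,K',M,S,S'$. Let $Z_{\cdot j}$ be the $j$th block column of $Z$. Define

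$$\Gamma=K^{-1/2}SK^{-1/2}/r,\qquad R=K^{-1/2}(\nabla\Phi_\theta)_{I_j}/r .$$

The residual $R$ has three blocks:

$$
R^x=\frac{K^{-1/2}(t\mathbf e_0-A^\top g)_{I_j}}r,\qquad R^<=\frac{2K^{-1/2}(SM+S')Z_{<j,<j}}r,\qquad R^==2(\Gamma-I).
$$

We use two operations. In the first, $\alpha=q^{-O(1)}$ is a fixed small step size.

- **Step$(j)$.** Replace $x$ by $x-\alpha Z_{\cdot j}R^x$. Replace $(K,K')$ by $(1-\alpha)(K,K')+\alpha(S,S')/r$.
- **Settle$(j)$.** Replace $g$ by $g+\operatorname{diag}(c)AZ_{\cdot j}\Gamma^{-1}R^x$. Replace $(K,K')$ by $(S,S')/r$.

Step leaves $c$ and $g$ unchanged, so the state remains $(j+1)$-settled. The matrix $HZ_{\cdot j}$ vanishes on the levels greater than $j$ and equals $SK^{-1/2}$ on level $j$. Therefore Settle makes the state $j$-settled.

**Lemma 3.** *Let the state be $(j+1)$-settled, with calibration $\theta$ and $G=G_j(Y,\theta)\le r/\Lambda$.*

*(a) After Step, $G_j(Y^+,\theta)\le(1-\chi)G$, where $\chi\gtrsim1$.*

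*(b) Each operation moves $Y$ by a distance $\lesssim\sqrt G$. The resulting change $e$ of the calibration satisfies $\|e\|_Y\lesssim\sqrt G$ and $\|e\|_\infty\lesssim\sqrt{G/r}$.*

*Proof.* The argument rests on two estimates. A displacement $Z_{\cdot j}\xi$ of $Y$ changes $v_i$ by a vector $\Delta_i$ with

$$
\|\Delta_i\|\le\sqrt q\,s_i\|\xi\|,\qquad \sum_ic_i\|\Delta_i\|^2=r\langle\xi,\Gamma\xi\rangle .
\tag{3.8}
$$

The first holds because $\|Z^\top a_i\|\le\sqrt q\,s_i$. The second holds because $Z_{\cdot j}^\top HZ_{\cdot j}=r\Gamma$.

*The displacement.* Put $D=\Gamma-I$, and allow for now any step size with $\alpha\|R\|$ small. Direct substitution gives $Y^+-Y=Z_{\cdot j}\xi$, where

$$
\xi^x=-\alpha R^x,\qquad \xi^<=-\tfrac\alpha2(I+\alpha D)^{-1}R^<,\qquad \xi^==V_0^{-1}V_1-I,
$$

with $V_0=K^{-1/2}$ and $V_1=(K^+)^{-1/2}$. Moreover,

$$(I+\xi^=)(I+\xi^=)^\top=(I+\alpha D)^{-1}.\tag{3.9}$$

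Use an eigenbasis of $V_0$ on the left and one of $V_1$ on the right. The scalar inequality $|a-1|\le|a-1/a|$, valid for $a>0$, then gives

$$
\|\xi^=\|\le\|V_0^{-1}V_1-V_0V_1^{-1}\|=\big\|\big((I+\alpha D)^{-1}-I\big)V_0V_1^{-1}\big\|=O(\alpha\|D\|).
$$

Here we used $\|V_0V_1^{-1}\|_{\rm op}^2=\|I+\alpha D\|_{\rm op}$. By (3.9), $\langle2D,\xi^=\rangle=-\alpha\|D\|^2+O(\alpha^2\|D\|^3)$. Altogether,

$$\|\xi\|=O(\alpha\|R\|),\qquad\langle R,\xi\rangle\le-\alpha\|R\|^2/8 .\tag{3.10}$$

*Descent.* The linear term of $\Phi_\theta(Y^+)-\Phi_\theta(Y)$ is $r\langle R,\xi\rangle$. Suppose $\|\xi\|\le q^{-2}$. By (3.8) and Lemma 1(a), the rows contribute a remainder $\lesssim r(1+\|R\|)\|\xi\|^2$. The determinant contributes $O(r\|\xi\|^2)$. So, for a suitable constant $C$,

$$
\Phi_\theta(Y^+)\le\Phi_\theta(Y)-\frac{\alpha r\|R\|^2}{16}\qquad\text{whenever }\alpha\le\frac{q^{-C}}{1+\|R\|}.
\tag{3.11}
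$$

The decrease cannot exceed $G\le r/\Lambda$. It follows that $\|R\|^2\lesssim G/r$. We may therefore fix $\alpha=q^{-C}/2$.

*The gap is controlled by the residual.* Let $Y'$ agree with $Y$ in the rows of levels below $j$. Put $\xi'=K^{1/2}(Y'-Y)_{I_j}$ and $\Delta_i'=v_i'-v_i$. By convexity and Lemma 1(a), there is a power $Q$ of $q$ such that

$$
\Phi_\theta(Y')-\Phi_\theta(Y)\ge r\langle R,\xi'\rangle+Q^{-1}\sum_ic_i\|\Delta_i'\|\min(\|\Delta_i'\|,s_i).
$$

Apply (3.8) to the test displacement $\xi=-Q\Gamma^{-1}R$. Since $R$ is small, $\|\Delta_i\|\le s_i$ for every $i$. Hence

$$\|\Delta_i'\|\min(\|\Delta_i'\|,s_i)\ge\langle\Delta_i,\Delta_i'\rangle-\|\Delta_i\|^2/4 .$$

The description of $HZ_{\cdot j}$ above gives $\sum_ic_i\langle\Delta_i,\Delta_i'\rangle=r\langle\Gamma\xi,\xi'\rangle$. The terms containing $\xi'$ cancel, and we obtain

$$G\le\tfrac14rQ\langle R,\Gamma^{-1}R\rangle\lesssim r\|R\|^2 .$$

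Together with (3.11), this proves (a).

For (b), the displacement formulas also cover Settle, with $\alpha=1$ and $\xi^x=0$. By (3.5),

$$|e_i|\lesssim\frac{\|\Delta_i\|+|g_i^+-g_i|/c_i}{s_i}.$$

Now apply (3.8) to $\xi$ and to $\Gamma^{-1}R^x$, and use Lemma 1(a) for the distance. □

### 3.3. Estimating the calibration

Computing every $u_i$ exactly would be too expensive. Put

$$\epsilon_j=\Lambda^{-j-2},\qquad \eta=\epsilon_L/(\Lambda\sqrt\ell).$$

Draw a fresh Gaussian matrix $\Xi$ with $k=O(q/\eta^2)$ columns, and replace $Z$ by $Z\Xi/\sqrt k$ in the definitions of $\zeta_i,u_i,\theta_i$. Denote the results by tildes. When two states are compared, we use the same $\Xi$ for both.

**Lemma 4.** *The following hold for all rows, except with probability $e^{-\Omega(q)}$.*

*(a) For one state, $|\tilde\theta_i-\theta_i|\lesssim\eta$. For the differences between two states, $\|\Delta\tilde\zeta_i\|$ is within a factor 2 of $\|\Delta\zeta_i\|$, and*

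$$|\Delta\tilde\theta_i-\Delta\theta_i|\lesssim\eta\big(\|\Delta\zeta_i\|+|\Delta\theta_i|\big).$$

*(b) Change $(c_i,g_i)$ so that $\tilde\theta_i$ increases by $e_i$, where $|e_i|\le1/\Lambda$. Then $\theta_i$ increases by $e_i$ up to an error $\lesssim\eta|e_i|$.*

*Proof.* By the Johnson–Lindenstrauss lemma, the sketch preserves inner products on the span of the two values of $\zeta_i$, up to $\eta$ times the product of the norms. So the error $\sigma=\tilde u-u$ satisfies $|\sigma|\le\eta q$. Writing $\Delta u=\langle\zeta'-\zeta,\zeta'+\zeta\rangle$ also gives $|\Delta\sigma|\lesssim\eta\|\Delta\zeta\|$.

By (3.5), $\tilde\theta-\theta=\sigma\,(1,\log c-1)$. Both statements follow, because $|\Delta\log c|\lesssim\|\Delta\zeta\|+|\Delta\theta|$. □

### 3.4. Proof of the recursive continuation

The next procedure changes the calibration by a requested vector $e$, and moves the levels $\ge j$ to the new minimizer.

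**Algorithm 1: Shift$(j,e)$**

1. If $j=L$, apply Lemma 4(b) and return.
2. Record the current state as the anchor. Put $n=\lceil\sqrt\ell/\epsilon_{j+1}\rceil$.
3. For $i=1,\dots,n$:
   - estimate the change $\Delta\tilde\theta$ since the anchor, using a fresh sketch;
   - call Shift$\big(j+1,\ \frac in e-\Delta\tilde\theta\big)$;
   - perform Step$(j)$ if $i<n$, and Settle$(j)$ if $i=n$.

Define $[e]_{j,Y}=\max(\|e\|_\infty,\|e\|_Y/\sqrt{r_j})$, with $r_{-1}=\ell$.

**Lemma 5.** *Suppose the state at $Y_0$ is $j$-settled and $[e]_{j-1,Y_0}\le1/\Lambda$. If all sketches succeed, Shift$(j,e)$ returns a $j$-settled state with the same rows of levels below $j$. The calibration changes by $e+o$, where $[o]_{j-1,Y_0}\le\epsilon_j$.*

*The states seen in the loop of this call stay within distance $2\sqrt{r_{j-1}}$ of $Y_0$. Their calibrations stay within $3/\Lambda$ of the initial one.*

*Proof.* We use downward induction on $j$. The case $j=L$ is Lemma 4(b).

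Let $j<L$. Write $\epsilon=\epsilon_{j+1}$, $r=r_j$ and $[\cdot]_Y=[\cdot]_{j,Y}$. In this proof, subscripts count iterations. Let $(Y_i,\theta_i)$ be the state after the $i$th recursive call, and $(Y_i^+,\theta_i^+)$ the state after the following operation. For $i=0$, both denote the anchor. Write $\theta_i=\theta_0+\frac in e+o_i$. We show by induction on $i$ that

$$
[o_i]_{Y_i}\le4\epsilon,\qquad \sqrt{G_j(Y_i,\theta_i)}\le Q_*\,\epsilon\sqrt r ,
\tag{3.12}
$$

where $Q_*$ is a power of $q$ that does not depend on $\Lambda$. Both left sides vanish for $i=0$.

*Distance from the anchor.* Assume (3.12). Lemma 3(b) gives

$$[\theta_i^+-\theta_i]_{Y_i}+\operatorname{dist}(Y_i,Y_i^+)/\sqrt r\lesssim Q_*\epsilon .\tag{3.13}$$

By Lemma 2 and (3.3),

$$\sqrt{G_j(Y_0,\theta_i)}\lesssim\|\theta_i-\theta_0\|_{Y_0}\le\sqrt{\ell r}/\Lambda+4\epsilon\big(\sqrt r+\operatorname{dist}(Y_0,Y_i)\big).$$

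Compare $Y_0$ and $Y_i$ with the minimizer for $\theta_i$, using Lemma 2(a). The last term is absorbed on the left. It follows that $Y_i$ and $Y_i^+$ lie within distance $\sqrt{\ell r}$ of $Y_0$. In particular, (3.3) gives $[e/n]_{Y_i^+}\le\epsilon$.

*The next recursive call.* Let $i<n$, and let $\sigma$ be the error in the next estimate of $\theta_i^+-\theta_0$. Lemmas 4(a) and 1(b) give $[\sigma]_{Y_i^+}\lesssim\eta\sqrt\ell$, so $[\sigma]_{Y_i^+}\le\epsilon$. The request passed to level $j+1$ is

$$e/n-o_i-(\theta_i^+-\theta_i)-\sigma .$$

Its norm at $Y_i^+$ is $\lesssim Q_*\epsilon$, hence at most $1/\Lambda$. The lemma for $j+1$ applies. Since $o_{i+1}$ is the error of that call minus $\sigma$, we get $[o_{i+1}]_{Y_i^+}\le2\epsilon$.

Both $Y_i^+$ and $Y_{i+1}$ are $(j+1)$-settled. By Lemma 2, their distance is $\lesssim Q_*\epsilon\sqrt r$, hence at most $\sqrt r$. Now (3.3) gives the first part of (3.12) for $i+1$.

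*The gap.* We have $\theta_{i+1}-\theta_i=e/n+o_{i+1}-o_i$. Its norm at $Y_i^+$ is at most $11\epsilon$, a bound that does not involve $Q_*$. The point $Y_{i+1}$ minimizes $\Phi_{\theta_{i+1}}$ over the levels greater than $j$. Lemmas 2(b) and 3(a) therefore give

$$
\sqrt{G_j(Y_{i+1},\theta_{i+1})}\le\sqrt{G_j(Y_i^+,\theta_{i+1})}\le\Big[(1+q^{O(1)}\epsilon)\sqrt{1-\chi}\;Q_*+q^{O(1)}\Big]\epsilon\sqrt r .
$$

A choice $Q_*=q^{O(1)}/\chi$ closes the induction.

Finally, $o=o_n+\theta_n^+-\theta_n$ satisfies $[o]_{Y_n}\lesssim Q_*\epsilon$. By (3.3), $[o]_{j-1,Y_0}\lesssim Q_*\epsilon$, which is at most $\Lambda\epsilon=\epsilon_j$. The claims about intermediate states follow from (3.12), (3.13) and the distance bound. □

### 3.5. Proof of the iteration bound

**Lemma 6.** *With high probability, problem (2.1) is solved to precision $\varepsilon$ by $\tilde O(\sqrt\nu)$ calls to Shift$(0,\cdot)$. Condition (3.7) holds throughout. Level $j$ performs $\tilde O(\sqrt\nu\,\ell^{j/2})$ iterations in total.*

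*Proof.* *Initialization.* Take $x_0=\bar x$ for a large $\bar x=\mathrm{poly}$, and set the other variables to zero.

- Scale each of the $m$ original rows by $(2e^2m\bar x^2)^{-1/2}$. Set $c_i=e^2$ and $g_i=2e^2s_i$ on these rows.
- Scale the two bounds of each variable in $I_j$ by $(r_j/2e)^{1/2}$. Set $c_i=e$ and $g_i=0$ on these rows.

Put $(K_j,K_j')=(S_j,S_j')/r_j$ and $t=(A^\top g)_0\approx1/\bar x$. The other coordinates of $A^\top g$ are $O(1/\bar x)$. Cancel them by changing $g$ on the bounds. The state is now $0$-settled.

With $x_0$ measured in units of $\bar x$, the matrix $H$ is within $(dP)^{O(1)}/\bar x$ of a diagonal matrix. Also $ZZ^\top=\sum_jr_j(H_{\ge j}^{-1}-H_{>j}^{-1})$, where the inverses of principal submatrices are padded with zeros. Hence $u_i\approx2$ on the original rows and $u_i\approx1$ on the bounds. For $\bar x$ large and $\rho$ small, (3.5) gives $\|\theta\|_\infty\le1/\Lambda$.

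*Settled states.* A $0$-settled state minimizes $\Phi_\theta$. Compare it with the following point. Take an optimum of (2.1), move it inside so that all slacks are at least $1/\mathrm{poly}$ and $x_0\le\mathrm{opt}+\min(1,1/t)$, and take $Z=\rho I$. There $u_i\le1$ and $\sum s_i^2=O(\nu)$. At both points the determinant terms are $O(q\nu)$ in absolute value. Therefore

$$
t\,(x_0-\mathrm{opt})+\sum_iw_i=O(q\nu).
\tag{3.14}
$$

*One round.* We maintain a $0$-settled state and a request $e$ with

$$[e]_{-1,Y}\le1/\Lambda,\qquad\|\theta+e\|_\infty\le2/\Lambda .$$

Initially $e=0$. Call Shift$(0,e)$, and then multiply both $g$ and $t$ by $1+\Lambda^{-2}\nu^{-1/2}$. The state is again $0$-settled.

Let $\bar\theta$ be the old target $\theta+e$, and let $o$ be the new calibration minus $\bar\theta$. Lemma 5, (3.3), (3.5) and (3.14) give $[o]_{-1,Y}\lesssim\Lambda^{-2}$ at the new point $Y$. Estimate the changes over the round by Lemma 4, and put

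$$\bar o_i=|\Delta\tilde\theta_i-e_i|+q^{C}\eta\big(\|\Delta\tilde\zeta_i\|+|\Delta\tilde\theta_i|\big).$$

For a suitable $C$, we have $\bar o_i\ge|o_i|$ and $[\bar o]_{-1,Y}\lesssim\Lambda^{-2}$. The next request is $e_i=-\bar o_i\operatorname{sign}(\tilde\theta_i)$, with the sign taken in each component.

The new target is $\bar\theta+o-\bar o\operatorname{sign}(\tilde\theta)$, so each component moves by at most $1/\Lambda$. If a component of $\bar\theta$ has magnitude at least $1/\Lambda$, it has the same sign as its estimate and does not move away from zero. The invariant is preserved.

*Conclusion.* At most $L$ calls are active at once. By Lemma 5 and (3.14), every state reached has $\|\theta\|_\infty=O(L/\Lambda)$ and $(\sum w_i)^{1/2}=O(\sqrt{q\nu}+L\sqrt\ell)$. This proves (3.7) by induction along the run.

After $\tilde O(\sqrt\nu)$ rounds, (3.14) gives $x_0-\mathrm{opt}\le\varepsilon$. Each call has $\tilde O(\sqrt\ell)$ iterations, so level $j$ performs $\tilde O(\sqrt\nu\,\ell^{(j+1)/2})$ of them. To obtain the stated count, multiply $g$ and $t$ by $1+\Lambda^{-2}\min(1,\sqrt{\ell/\nu})$ instead. The bound on $[o]_{-1,Y}$ is unchanged because $r_{-1}=\ell$. We may assume $\nu\ge\ell$ by adding unused variables, and then $\tilde O(\sqrt{\nu/\ell})$ rounds suffice. □

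## 4. Technical details of the linear solvers

Put

$$F=E-\tfrac13=\max\Big\{\frac{2+4\omega}9,\ \frac{25+2\omega}{24}\Big\}>\frac76 .$$

In this section, $O^*$ hides a factor $\tilde O(\ell^{C})$, where $C$ does not depend on $L$. This absorbs the $o(1)$ in the multiplication exponents. Matrix norms are now operator norms. An error is *negligible* if it is at most $\exp(-q^3)$.

### 4.1. A compact representation of the inverse

**Lemma 7.** *Let $H$ be positive definite, with $\tilde O(1)$ unknowns per cell of a cube of $p$ cells. Suppose that it couples only cells at distance at most 2, and that $\|H\|,\|H^{-1}\|\le e^{O(q)}$. After $O^*(p^{2\omega/3})$ operations of preprocessing, $H^{-1}$ can be applied to $\lceil p^{1/6}\rceil$ vectors, with negligible error, in $O^*(p^F)$ operations.*

*Proof.* *Marching.* Pad $H$ so that all cells have the same number of unknowns. Slice the cube into $h=p^{1/3}$ layers, with unknowns $y_1,\dots,y_h$. For $i\le h-3$, add $\vartheta y_{i+3}$ to the equations of layer $i$, where $\vartheta=\exp(-q^4)$. This changes the inverse negligibly.

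The equations of layer $i$ now express $y_{i+3}$ by a local formula in the five preceding layers. Given the first three layers, one sweep of cost $\tilde O(p)$ produces all the others. For a zero right-hand side, let $T$ map the first three layers to the residuals of the last three layers. This matrix has order $n=\tilde O(p^{2/3})$, and it is invertible because the perturbed system is. A solve consists of two sweeps and one product by $T^{-1}$.

*Products by $T$.* Let $a$ be a power of two. In a homogeneous sweep, an $a\times a$ patch of five consecutive layers depends only on an $O(a)\times O(a)$ patch lying $a$ layers earlier. The sweep is thus described by $O(p/a^3)$ matrices of order $\tilde O(a^2)$.

Each matrix for $2a$ is obtained from $O(1)$ products of matrices for $a$. So all scales, and $T$ itself, are computed in $O^*(p^{2\omega/3})$ operations. Taking $a^2\approx k$, we can multiply $T$ or $T^\top$ by $k\le p^{2/3}$ vectors in

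$$O^*(p\,k^{\omega-3/2})\tag{4.1}$$

operations.

*Krylov representation.* Put $b=\lceil p^{1/2+(\omega-3/2)/12}\rceil$. Pad $T$ by an identity block so that $n=b\tau$ for an integer $\tau$. Let $C$ be the cyclic shift of the $\tau$ blocks, and let $V$ select the first block. For $T_1=T+\vartheta_1C$, form

$$\mathcal K=[V,T_1V,\dots,T_1^{\tau-1}V].$$

Let $\mathcal L$ have block rows $V^\top T_1^{\tau-1},\dots,V^\top T_1,V^\top$. The determinants of $\mathcal K$ and $\mathcal L$ are polynomials in $\vartheta_1$. Their leading coefficients are determinants of permutation matrices. Both matrices are therefore invertible for almost every $\vartheta_1$.

We draw $\vartheta_1$ at random at scale $\exp(-hq^5)$. The sweeps have norm $\exp(O(hq^4))$, and $T^{-1}$ is, up to sign and padding, a block of the inverse of the perturbed system. So replacing $T$ by $T_1$ has a negligible effect.

The matrix $W=\mathcal LT_1\mathcal K$ is block Toeplitz, and $T_1^{-1}=\mathcal KW^{-1}\mathcal L$. Repeated squaring and inversion give $W^{-1}$ in $O^*(n^\omega)$ operations.

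Let $J$ be the non-cyclic block shift. The matrix $JW-WJ$ is supported on one block row and one block column. Hence

$$W^{-1}-JW^{-1}J^\top=W^{-1}(JW-WJ)W^{-1}J^\top+W^{-1}(I-JJ^\top)=U_1U_2^\top ,$$

with explicit factors $U_1,U_2$ of $3b$ columns. It follows that

$$W^{-1}=\sum_{i<\tau}J^iU_1U_2^\top(J^\top)^i .$$

This is a product of two block Toeplitz matrices. By the fast Fourier transform, it can be applied using $\tilde O(\tau)$ products by matrices of order $O(b)$.

*Cost.* For $k=\lceil p^{1/6}\rceil$ we have $k=O(b^{0.3})$. So applying $W^{-1}$ to $k$ vectors costs $O^*(\tau b^2)=O^*(nb)$. Applying $\mathcal K$ and $\mathcal L$ takes $O(\tau)$ products of the form (4.1). By the choice of $b$, both costs are $O^*(p^{(25+2\omega)/24})$. The two sweeps cost $\tilde O(p^{7/6})$. □

### 4.2. Maintaining the operators of a box

The matrices $S_j$ and $K_j$ are block diagonal, with one block for each box $B$ of level $j$. The corresponding rows of $S_j'$ and $K_j'$ involve only variables that occur in the constraints of $B$. Denote these blocks by $S_B,K_B,S_B',K_B'$. If $B$ has $p$ cells, their dimensions are $O^*(p^{2/3})$.

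**Lemma 8.** *With high probability, at an amortized cost of $O^*(p^F)$ per iteration of its level, a box with $p$ cells supports the following. Each of $S_B$, $S_B'$, $S_B^{-1}$, $K_B^{-1}$, $K_B^{-1/2}$ and $K_B^{-1}K_B'$ can be applied to $k$ vectors, with negligible error, in*

$$O^*\big(p^F(1+k/p^{1/6})\big)\tag{4.2}$$

*operations. This holds at the current state and at recorded states, whenever the deeper levels are settled. The initial cost is $O^*(p^{2\omega/3})$.*

*Proof.* The trapezoidal rule in the variable $\log\mu$, applied to

$$K^{-1/2}=\frac2\pi\int_0^\infty(K+\mu^2I)^{-1}d\mu,$$

gives negligible error with $\tilde O(1)$ nodes; see also [11]. For each node, and for $\mu=0$, we maintain a preconditioner $\hat Q$ for $Q=K_B+\mu^2I$. Its *error* is the spectral radius of $I-\hat QQ$. Error at most $1/2$ lets Richardson iteration solve a system with $\tilde O(1)$ products by $Q$ and $\hat Q$.

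By (3.12) and the proof of Lemma 3, $S_B/r_j$ is within a factor $1+o(1)$ of $K_B$. So the same preconditioner serves for $S_B$. Also, for two consecutive values of $Q$, the logarithms of their relative eigenvalues have Euclidean norm at most 1.

*The schedule.* Put $k_*=p^{4(\omega-1)/9}$ and $\sigma_0=7^{-L-2}$. Let $\ell^{a_*}$ be the largest power of $\ell$ not exceeding $\sqrt{k_*}$, so that $a_*\le L$. Count time in iterations of the level.

At multiples of $\ell^{a_*}$ we *refresh*, by taking $\hat Q=(S_B/r_j+\mu^2I)^{-1}$. Its error is at most $\sigma_0$. We store it in two ways.

- We compute it as a dense matrix, by nested dissection.
- We represent it by Lemma 7. Up to the factor $r_j$, it is a block of the inverse of a sparse matrix. That matrix is $H$ restricted to the variables owned by $B$ and its sub-boxes, with $r_j\mu^2$ added to the diagonal entries owned by $B$. At level 0, the single nonlocal variable $x_0$ is removed by one Schur complement step.

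A refresh costs $O^*(p^{2\omega/3})$. Its amortized cost is $O^*(p^{2\omega/3}/\sqrt{k_*})=O^*(p^F)$.

At any other time, let $\ell^a$ be the largest power of $\ell$ dividing it. Take the preconditioner $\hat Q$ from the last multiple of $\ell^{a+1}$, and suppose its error was at most $\sigma\ge\sigma_0$. Since then, at most $k=\lceil(\ell^{a+1}/\sigma_0)^2\rceil$ relative eigenvalues have left $[e^{-\sigma_0},e^{\sigma_0}]$. We cap $k$ at the order of $Q$.

Work in the inner product of the current $Q$. The operator $D=I-\hat QQ$ is self-adjoint, and all but $k$ of its eigenvalues have modulus at most $3\sigma$. Draw a Gaussian matrix $\Xi$ with $k$ columns. Let $\Pi$ be the orthogonal projection onto the range of $D^b\Xi$, for a sufficiently large odd $b=O(q)$.

Except with probability $e^{-\Omega(q)}$, the projection of $\Xi$ onto the leading $k$ eigenvectors has smallest singular value $e^{-O(q)}$. The range-finder and power inequalities [12, Theorem 9.1 and Proposition 8.6] then give

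$$\|(I-\Pi)D\|\le\|(I-\Pi)D^b\|^{1/b}\le\big(e^{O(q)}(3\sigma)^b\big)^{1/b}\le6\sigma .$$

We use the balancing correction [20]

$$\hat Q^+=\Pi Q^{-1}+(I-\Pi)\hat Q(I-\Pi)^\top .$$

It satisfies $I-\hat Q^+Q=(I-\Pi)D(I-\Pi)$. To store it, we keep an orthonormal basis $V$ of the range, the product $QV$, and $(V^\top QV)^{-1}$. Allowing for negligible errors, the new error is at most $7\sigma$.

Thus every preconditioner is a refresh followed by at most $L$ corrections of rank $O(k_*)$, and its error is below $1/10$.

*Applying a preconditioner.* Since $k_*\ge p^{5/9}$, we have $p^{1/6}\le k_*^{0.3}$. So the corrections can be applied to $p^{1/6}$ vectors in $O^*(p^{2/3}k_*)=O^*(p^F)$ operations. Together with Lemma 7, this gives the bound (4.2) for $\hat Q$. We also need the bound

$$O^*(p^F\sqrt k)\qquad\text{for }1\le k\le O^*(p^{2/3}).\tag{4.3}$$

For $k\le p^{1/3}$ it follows from (4.2). Otherwise write $k=p^{2a/3}$, where we may take $a\in[1/2,1]$, and use the dense representation. By convexity,

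$$\omega(a)-\frac a2\le\max\Big\{\frac74+\frac27(\omega-2),\ \omega-\frac12\Big\}\le\frac{1+2\omega}3\le\frac{3F}2 .$$

This proves (4.3) for $\hat Q$.

*Applying Schur complements.* For a settled box $B'$, let $\Sigma_{B'}$ be the contribution of its rows to $H$, after eliminating all variables owned by $B'$ and its sub-boxes. The matrices $S_B$ and $S_B'$ are blocks of the sum of the $\Sigma_{B'}$ over the $\ell^3$ children of $B$.

A product by $\Sigma_{B'}$ needs one solve with $S_{B'}$. It therefore needs $\tilde O(1)$ applications of the preconditioner of $B'$, and $\tilde O(1)$ products for each child. The depth of this recursion is at most $L$. At a depth where boxes have $p'$ cells, there are $p/p'$ of them. Since $F\ge7/6$, their costs (4.2) sum to at most (4.2) for $p$.

The bound (4.3) sums in the same way, with one change. When the number of vectors exceeds the order of $\Sigma_{B'}$, we first form $\Sigma_{B'}$ by applying it to unit vectors, and then multiply densely. At that point $k=O^*(p'^{2/3})$, so the dense product costs $O^*(k^\omega)=O^*(p'^F\sqrt k)$.

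The matrices $K_B$ and $K_B'$ are reset at the end of each call of Shift. They are therefore averages of $\tilde O(\sqrt\ell)$ recorded Schur complements. We keep the old vectors $c$ and the old preconditioners, so (4.2) and (4.3) hold for these averages too. This extra factor occurs only once in the recursion, because all deeper boxes are settled.

*Cost of the corrections.* A correction with $k$ columns uses $\tilde O(1)$ products of cost (4.3), and $O^*(p^{2/3}k^{\omega-1})$ further operations. Since $k=O(k_*)$, the total is $O^*(p^F\sqrt k)$. Corrections with $\sqrt k=O(\ell^{a+1})$ occur at most once every $\ell^a$ iterations. Their amortized cost is $O^*(p^F)$. □

### 4.3. Proof of the operation count (Theorem 1)

*Proof.* Level $j$ has $\ell^{3j}$ boxes, each with $p=P/\ell^{3j}$ cells. We show that one of its iterations costs $O^*(\ell^{3j}p^F)$, amortized and excluding the recursive call.

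Step and Settle need $O(1)$ solves at level $j$, back substitution through the deeper levels, and $\tilde O(P)$ vector operations. Lemma 8 bounds their cost.

By (3.4), a sketch column $y=Z\xi$ is computed level by level:

$$y_j=M_jy_{<j}+K_j^{-1/2}\xi_j .$$

During a recursive call made at level $j$, the levels up to $j$ are fixed. That call consumes $O^*(\ell^{(L-j)/2})=O^*(p^{1/6})$ columns. Just before making it, we extend all these columns through level $j$ in one batch. By (4.2), this costs $O^*(\ell^{3j}p^F)$.

A column does not influence the state before it is consumed. So the sketches remain independent of the states to which Lemma 4 applies them. The $O^*(1)$ columns consumed at level $j$ itself are extended through all deeper levels, for the anchor and for the current state, within the same bound.

The inexact solves do not affect the analysis. The matrix $Z$ is defined by the exact formulas, and its sketches have negligible error. We add $e^{-q^2}$ to each $\bar o_i$ to cover this. After Settle, we restore the equations for $g$ exactly, by changing $g$ on the bounds and, at level 0, by changing $t$. These changes and the errors in $x$ are far smaller than the tolerances in (3.12).

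By Lemma 6, (3.1) and $F\ge7/6$, the total cost is

$$
\sum_{j\le L}O^*\Big(P^{1/3}\,\ell^{j/2}\,\ell^{3j}\,(P/\ell^{3j})^F\Big)=O^*(P^{F+1/3})=O^*(P^E).
$$

This also covers the initial cost $O^*(P^{2\omega/3})$. Since $\ell=P^{1/(3L)}$, a large enough constant $L$ makes the hidden power of $\ell$ at most $P^\delta$. A union bound over the polynomially many random events completes the proof. □

## 5. Application to total variation

### 5.1. Proof of Theorem 2, statement (i)

*Proof.* In this section, "poly" also allows powers of $U$. Comparison with $\beta=0$ shows that the minimizer has norm at most $2\|\beta^0\|_2$.

Introduce an upper-bound variable for each absolute value, each square and each gradient norm. A norm in $\mathbb R^3$ is a composition of two planar norms. The inequality $a^2\le b$ is equivalent to $\|(2a,b-1)\|_2\le b+1$. So each voxel needs $O(1)$ constraints of the form $\|(a,b)\|_2\le c$.

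Ben-Tal and Nemirovski [2] replace such a constraint by $O(k)$ linear constraints on $O(k)$ auxiliary variables. Every point of the cone extends to a solution with auxiliary variables at most $c$. Conversely, every solution satisfies $\|(a,b)\|_2\le(1+O(4^{-k}))c$. Their construction is a chain of planar rotations and upper bounds on absolute values. A violation of $\varepsilon'$ in each constraint therefore adds only $O(k\varepsilon')$ to this bound. Take $k=O(\log(PU/\varepsilon))$.

Accumulate the objective along a path through the cells, and require the final sum to be at most a trial value $f_0$. After polynomial rescaling, this is a $d$-local program with $d=O(k)$.

If $f_0$ is at least the minimum of the proximal objective, then $\mathrm{opt}\le0$. Conversely, a point with violation at most $\varepsilon'$ gives an image with objective at most $f_0+\mathrm{poly}\cdot(\varepsilon'+4^{-k})$. Apply Theorem 1 with a small enough $\varepsilon'=1/\mathrm{poly}$, and bisect on $f_0$. □

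### 5.2. Proof of Theorem 2, statement (ii)

*Proof.* As in the duality gap of [10], dualize only the loss. This gives a function of $N$ variables:

$$
\mathcal D(\sigma)=-\tfrac12\|\sigma\|_2^2-\sigma^\top y+\min_\beta\Big\{\sigma^\top X\beta+\tfrac\lambda2\|\beta\|_2^2+\Omega(\beta)\Big\}.
$$

The inner minimizer is $\beta(\sigma)=\operatorname{prox}_{\Omega/\lambda}(-X^\top\sigma/\lambda)$. It is $\|X\|/\lambda$-Lipschitz in $\sigma$. The function $\mathcal D$ is 1-strongly concave, with gradient $X\beta(\sigma)-y-\sigma$. Its maximizer $\sigma^*$ satisfies $\|\sigma^*\|_2\le\|y\|_2$, and $\beta(\sigma^*)$ minimizes (1.1).

By statement (i) and strong convexity, this gradient can be computed to any inverse polynomial accuracy in $\tilde O(P^{E+\delta}+NP)$ operations. A cut from such a gradient can discard only points whose value exceeds the current one by an inverse polynomial amount.

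The cutting-plane method of [17] maximizes $\mathcal D$ to inverse polynomial accuracy with $\tilde O(N)$ cuts and $\tilde O(N^3)$ further operations. Strong concavity then locates $\sigma^*$ to inverse polynomial accuracy. One more proximal evaluation gives an $\varepsilon$-minimizer of (1.1). For $N\le\sqrt P$, the total cost is $\tilde O(NP^{E+\delta})$. □

**Remark 1.** The output is an $\varepsilon$-minimizer. We do not claim that it has the exact zero pattern of the true minimizer.

**Remark 2.** Two questions are left open. The first is whether the exponent $2\omega/3$ of a single linear solve can be attained, as asked in [6]. The second is whether Lemma 7 has a counterpart with polylogarithmic word length.
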